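# Near-optimal Discrete Representations in Multi-objective Linear Programming: Approximation Schemes for Three Objectives and Hardness for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose exactly $k$ non-dominated points of a bounded multi-objective linear programme so that the Euclidean coverage error is as small as possible, or the uniformity level as large as possible. Greedy selection approximates either optimum within a factor of two. We give an efficient polynomial-time approximation scheme for each of the two problems when there are at most three objectives and the non-dominated faces are given. We prove that three is the exact threshold: with four objectives, both problems are NP-hard to approximate within some constant factor larger than one, even when the faces are given. If the trade-offs between objectives are bounded by a known constant, the schemes work for any fixed number of objectives and need only the linear programme as input. They rest on a structure theorem, which says that outside an exceptional set of linear growth, the non-dominated set is locally almost invariant under translation in some direction.

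**Keywords:** Multi-objective optimisation, linear programming, discrete representation, approximation scheme, hardness of approximation

## 1. Introduction

A multi-objective linear programme (MOLP) usually has a continuum of non-dominated points, while a decision maker can inspect only a limited number $k$ of them. Sayin (2000) introduced two measures for such a selection. The coverage error is the largest distance from a non-dominated point to the selection, and the uniformity level is the smallest distance between two selected points. How close to the best possible values can an efficient algorithm come?

Shao and Ehrgott (2016) formulated the choice of a representation as an optimisation problem in cardinality, coverage error and uniformity level. Their revised normal boundary intersection (RNBI) method bounds the last two in terms of the spacing of reference points, with a width assumption on the faces in the case of coverage. It does not compare the result with the best set of the same cardinality. As evidence that the optimum is hard to reach, they cite a theorem of Baur and Fekete (2001) that excludes approximation schemes for dispersion in polygonal regions. However, a planar polygonal region can be the non-dominated set of an MOLP only if it is convex (Proposition 3.1). The question for MOLPs therefore needs its own answer.

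We determine for which numbers $p$ of objectives approximation schemes exist, treating the two measures separately. If the non-dominated faces are given and P $\ne$ NP, they exist if and only if $p\le3$. With a known constant bound on the trade-offs they exist for every fixed $p$, without knowledge of the faces. The cardinality is never relaxed, and all selected points are exactly non-dominated.

Section 2 gives the definitions and states the two main theorems. Section 3 reviews earlier methods. We describe our method in Section 4 and analyse it in Section 5. Section 6 constructs the hard instances with four objectives, and Section 7 lists open questions.

## 2. Multi-objective Linear Programming and Optimal Representations

Inequalities between vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm, $d(y,A)$ for the distance from a point to a set, $B(z,r)$ for a closed ball, and $e^i$ for the $i$th unit vector.

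Consider the MOLP
$$\min\{Cx: x\in X\},\tag{1}$$
where $C$ is a rational matrix with $p$ rows and $X$ is a nonempty rational polytope. Let $Y=\{Cx:x\in X\}$ and $P=Y+\mathbb R^p_{\ge0}$. A point $y\in Y$ is *non-dominated* if no other $y'\in Y$ satisfies $y'\le y$. We denote the set of these points by $Y_N$ and assume that it is not a singleton. The ideal point $y^I$ has components $y^I_i=\min\{y_i:y\in Y\}$.

We use three standard facts. Every point of $P$ is greater than or equal to a point of $Y_N$. A point belongs to $Y_N$ if and only if it minimises $\lambda^Ty$ over $Y$ for some strictly positive $\lambda$ (Isermann, 1974). The set $Y_N$ is a connected union of faces of $Y$ (Naccache, 1978).

**Definition 2.1.** For a compact set $Z$ and a finite set $R\subseteq Z$, the *coverage error* and *uniformity level* are
$$\epsilon(R)=\max_{z\in Z}d(z,R),\qquad \delta(R)=\min_{r,r'\in R,\ r\ne r'}\|r-r'\|.$$
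For $k\ge2$, let $\epsilon_k(Z)$ be the least coverage error and $\delta_k(Z)$ the greatest uniformity level of a $k$-element subset of $Z$. We omit the argument when $Z=Y_N$.

**Definition 2.2.** For $\alpha>0$, MOLP (1) is *$\alpha$-proper* if every point of $Y_N$ minimises $\lambda^Ty$ over $Y$ for some $\lambda$ with $\sum_i\lambda_i=1$ and all $\lambda_i\ge\alpha$.

This is a uniform bound on trade-offs in the spirit of Geoffrion (1968). Every MOLP is $\alpha$-proper for some $\alpha$, but this $\alpha$ may be very small.

We consider two types of input, of encoding length $L$.

- **(A)** $p\le3$, and $Y_N$ is given *explicitly*, as a list of faces described by their vertices. Trade-offs are unrestricted. In formulas for this case we put $\alpha=1$.
- **(B)** $p$ is any fixed number. We are given $C$, linear inequalities describing $X$, and a number $\alpha$ for which (1) is $\alpha$-proper.

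In case (A) we may assume $p=3$, by adding a zero objective if necessary.

**Theorem 2.3.** *Given an input of type (A) or (B), an integer $k\ge2$ and an accuracy $\zeta\in(0,1)$, one can compute sets $R,R'\subseteq Y_N$, each of exactly $k$ points, with*
$$\epsilon(R)\le(1+\zeta)\,\epsilon_k,\qquad \delta(R')\ge(1-\zeta)\,\delta_k .$$
*The running time is $2^{\mathrm{poly}(1/(\alpha\zeta))}\,\mathrm{poly}(k,L)$, where both polynomials depend only on $p$.*

The schemes are efficient in the usual sense: the degree of the polynomial in $k$ and $L$ does not depend on the accuracy.

**Theorem 2.4.** *There is a constant $\zeta_0>0$ such that, for every fixed $p\ge4$, it is NP-hard to approximate $\epsilon_k$ within a factor $1+\zeta_0$, and likewise $\delta_k$. This holds even if $Y_N$ is given explicitly and $k$ is written in unary.*

## 3. A Survey of Existing Methods

### 3.1. Methods from Multi-objective Optimisation

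Global shooting (Benson and Sayin, 1997), normal boundary intersection (Das and Dennis, 1998) and the RNBI method generate non-dominated points from prescribed reference points. They give no approximation ratio for $\epsilon_k$ or $\delta_k$.

Sayin (2003) assumes, as in case (A), that the efficient faces are known, and repeatedly adds a worst represented point. This is farthest-point insertion, which has ratio two for coverage (Gonzalez, 1985) and for uniformity (Ravi et al., 1994). Zhang et al. (2024) show that designs maximising uniformity have coverage error within a factor of four of the optimum. We know of no earlier polynomial-time ratio below two for MOLPs with $p\ge3$ when $k$ is part of the input.

For finite non-dominated sets, Vaz et al. (2015) solve both problems exactly when $p=2$. Boehmer and Wittmann (2026) prove NP-hardness for $p=3$ in the Manhattan metric, by placing a planar instance in a plane on which no point dominates another.

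### 3.2. Methods from Location Theory

Our two problems are the $k$-centre and max-min dispersion problems on $Y_N$. For finite planar sets in convex position they are polynomially solvable (Tkachenko and Wang, 2025). For general finite sets in $\mathbb R^p$, a $(1+\zeta)$-approximation for $k$-centre can be found in time exponential in roughly $k^{1-1/p}$ (Agarwal and Procopiuc, 2002).

The shifting technique of Hochbaum and Maass (1985) approximates the *number* of points for a given radius arbitrarily well. This does not approximate the *radius* for a given number of points. Indeed, unless P = NP, the radius has no approximation scheme for planar $k$-centre (Feder and Greene, 1988) or for dispersion in polygonal regions (Baur and Fekete, 2001).

These planar instances cannot be used directly for MOLPs. Finite sets are excluded by connectedness, and non-convex regions by the following observation.

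**Proposition 3.1.** *If $Y_N$ lies in a two-dimensional affine plane and has an interior point relative to that plane, then $Y_N$ is convex.*

*Proof.* No nonzero nonnegative vector is parallel to the plane, since otherwise the interior point would be dominated. Each $y\in\operatorname{conv}Y_N$ satisfies $y\ge y'$ for some $y'\in Y_N$. Both points lie in the plane, so $y=y'$. □

## 4. The Cut-and-Select Method

The method deletes part of a fine sample of $Y_N$ by the shifting technique and solves the remaining problem by dynamic programming. Deletion normally costs a small fraction of the cardinality. We delete only where $Y_N$ can slide along itself, because there a small change in the distances recovers this cost in full.

Put
$$\gamma=1/\lceil20/\zeta\rceil,\qquad T=3/\gamma .$$
Throughout Sections 4 and 5, $K$ denotes a quantity bounded by a polynomial in $1/(\alpha\gamma)$ that depends only on $p$. Its value may change between occurrences.

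We describe the method for a trial distance $\rho$, and rescale the objectives so that $\rho=1$. The choice of $\rho$ is treated in Section 5.3.

**Probing the Non-dominated Set.** We access $Y_N$ through the following subroutine.

**Lemma 4.1.** *For rational $q\in\mathbb R^p$ one can compute $\pi(q)\in Y_N$ with $\|\pi(q)-q\|\le3\sqrt p\,d(q,Y_N)$. This takes one linear programme per face in case (A), and $O(\alpha^{-p})$ linear programmes in case (B).*

*Proof.* In case (A), minimise $\|y-q\|_1$ over each face. In case (B), solve
$$\min\{\lambda^Ty+\tfrac\alpha2\|y-q\|_1:y\in Y\}\tag{2}$$
for every $\lambda\in[\alpha,1]^p$ whose components are multiples of $\alpha/4$. In both cases return the solution nearest to $q$.

Only case (B) needs an argument. The objective of (2) is strictly increasing in every coordinate, so all solutions are non-dominated. Let $y^*\in Y_N$ be nearest to $q$, with weight $\lambda^*$ as in Definition 2.2. Round $\lambda^*$ down to a grid weight $\lambda$, and let $y$ solve (2). Then
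$$\tfrac\alpha2\big(\|y-q\|_1-\|y^*-q\|_1\big)\le\lambda^T(y^*-y)\le(\lambda-\lambda^*)^T(y^*-y)\le\tfrac\alpha4\big(\|y-q\|_1+\|y^*-q\|_1\big).$$
Hence $\|y-q\|_1\le3\|y^*-q\|_1$. □

**Constructing the Sample.** Take the cubic grid of mesh $\eta=\gamma/(3p)$, and *accept* a grid point $q$ if $\|\pi(q)-q\|\le2p\eta$. Start at a grid point nearest to some non-dominated point. Run a breadth-first search that passes from each accepted point to its $3^p-1$ neighbours. Let $S\subseteq Y_N$ consist of the points $\pi(q)$ for the accepted $q$ that are reached.

If the cube of side $\eta$ centred at $q$ meets $Y_N$, then $q$ is accepted. Since $Y_N$ is connected, every such $q$ is reached. Therefore
$$d(y,S)\le\gamma\ \text{ for all }y\in Y_N,\qquad |S\cap B(z,1)|\le K\ \text{ for all }z\in\mathbb R^p.\tag{3}$$

**Marking Points.** Mark $x\in S$ if there is a unit vector $v_x$ such that
$$d(y+tv_x,S)\le2\gamma\qquad\text{for all }y\in S\cap B(x,T)\text{ and }|t|\le3.\tag{4}$$
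Only the sample points in $B(x,T+4)$ matter here. The condition is a first-order sentence in the $p+1$ real variables $v_x,t$, so for fixed $p$ it can be decided in polynomial time (Renegar, 1992). Let $M$ be the set of marked points.

**Cutting.** Let $K_0=\max_{x\in S}|S\cap B(x,3T)|$ and $m=pK_0$. For $j=0,\dots,m-1$ define
$$W_j=\{x\in M:\lfloor x_i/2\rfloor\equiv j\pmod m\text{ for some }i\},$$
and let $W$ be a smallest of these sets. Each marked point belongs to at most $p$ of them, so
$$|W|\le|M|/K_0.\tag{5}$$

**Selecting the Representation.** Solve one of the following problems exactly.

- **(U)** Find a largest subset of $S\setminus W$ with pairwise distances at least $1-7\gamma$. Report *success* if it has at least $k$ points.
- **(C)** Find a smallest $R$ with $W\subseteq R\subseteq S$ and $d(y,R)\le1+10\gamma$ for all $y\in S$. Report *success* if $|R|\le k$.

By (3), a solution of (C) has coverage error at most $1+11\gamma$ on $Y_N$.

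## 5. Properties of the Cut-and-Select Method

### 5.1. The Local Structure of the Non-dominated Set

**Definition 5.1.** A point $z\in Y_N$ is *straight* if there is a unit vector $v$ such that $d(y+tv,Y_N)\le\gamma$ for all $y\in Y_N\cap B(z,T)$ and $|t|\le3$.

By (3), every straight sample point is marked.

**Theorem 5.2.** *Suppose that $p=3$ or that (1) is $\alpha$-proper. Then, for every $r\ge1$, the non-straight points in any ball of radius $r$ can be covered by $Kr$ unit balls.*

The bound does not depend on the number, dimensions or widths of the faces.

We begin with two lemmas that hold for every $p$. A *normal* at $y\in\partial P$ is a unit vector $\lambda$ with $\lambda^T(w-y)\ge0$ for all $w\in P$. Normals are nonnegative. Put $\beta=\alpha\gamma/9$. Call $z\in Y_N$ a *corner* if there is no unit vector $v$ such that
$$|\lambda^Tv|\le\beta\quad\text{for all normals }\lambda\text{ at points of }\partial P\cap B(z,2T).\tag{6}$$
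The first lemma is a volume argument on normal vectors, of the kind used in convex approximation (Dudley, 1974).

**Lemma 5.3.** *The set of all corners can be covered by $K$ unit balls.*

*Proof.* Let $z$ be a corner. Choose normals $\lambda^1,\dots,\lambda^p$ at points of $B(z,2T)$ successively, applying the failure of (6) to a unit vector orthogonal to those already chosen. The matrix with these rows has determinant at least $\beta^p$ in absolute value, so its inverse has norm at most $K$. The parallelepiped
$$\Pi_z=\Big\{\sum_ia_i\lambda^i:1\le a_i\le2\Big\}\subseteq[0,2p]^p$$
has volume at least $\beta^p$.

Every $w\in P$ satisfies $(\lambda^i)^T(w-z)\ge-2T$ for all $i$. If also $\mu^T(w-z)\le0$ for some $\mu\in\Pi_z$, then $(\lambda^i)^T(w-z)\le4pT$ for all $i$. It follows that $\|w-z\|\le T'$, for a number $T'\le K$ independent of $z$.

If two corners $z,z'$ share a vector $\mu\in\Pi_z\cap\Pi_{z'}$, then $\mu^Tz'\le\mu^Tz$ or the reverse, so $\|z-z'\|\le T'$. A maximal family of corners at pairwise distances greater than $T'$ thus has at most $(2p/\beta)^p$ members. The balls of radius $T'$ around them contain all corners. □

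**Lemma 5.4.** *A point $z\in Y_N$ that is not a corner is straight if $\partial P\cap B(z,2T)\subseteq Y_N$, or if (1) is $\alpha$-proper.*

*Proof.* Let $v$ satisfy (6), let $y\in Y_N\cap B(z,T)$, and put $y'=y+tv$ with $|t|\le3$. We first find $y''\in\partial P$ with $\|y''-y'\|\le3\beta$.

The point $y'$ is within $3\beta$ of a supporting hyperplane at $y$, which gives such a $y''$ when $y'\in P$. If $y'\notin P$, let $y''$ be its nearest point in $P$. Then $\|y''-y\|\le3$, and $\lambda=(y''-y')/\|y''-y'\|$ is a normal at $y''$. Hence
$$\|y''-y'\|=\lambda^T(y''-y')\le\lambda^T(y-y')\le3\beta.$$

Under the first hypothesis $y''\in Y_N$, and we are done. Under the second, choose $w\in Y_N$ with $w\le y''$, and let $\mu$ be the weight of $y$ from Definition 2.2. Since $\|\mu\|\le1$ and $\mu/\|\mu\|$ is a normal at $y$,
$$\alpha\|y''-w\|_1\le\mu^T(y''-w)\le\mu^T(y''-y)\le6\beta .$$
Thus $\|y'-w\|\le9\beta/\alpha=\gamma$. □

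*Proof of Theorem 5.2.* The two lemmas settle the $\alpha$-proper case. Let $p=3$, and define
$$H_i=\{y\in\partial P:\text{some normal }\lambda\text{ at }y\text{ has }\lambda_i=0\},\qquad F_i=\{y\in P:y_i=y_i^I\}.$$
Let $A_i$ and $E_i$ be the sets of $z\in Y_N$ for which $B(z,2T)$ meets $H_i$ and $F_i$, respectively.

A boundary point of $P$ outside $H_1\cup H_2\cup H_3$ has a strictly positive normal and so belongs to $Y_N$. By Lemma 5.4, a non-straight point is therefore a corner or lies in some $A_i$. Up to a permutation of the coordinates, every non-straight point other than a corner belongs to one of the following sets:

- (i) $E_1$;
- (ii) $(A_2\cap A_3)\setminus E_1$;
- (iii) the set of non-straight points of $A_3\setminus(A_1\cup A_2)$.

For each set we give a linear function $\ell$ with coefficients in $\{-1,0,1\}$ such that the part of the set in any slab $\{c\le\ell\le c+1\}$ is covered by $K$ unit balls. A ball of radius $r$ is covered by $O(r)$ such slabs, so this suffices.

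The supporting inequality at a point of $H_3$ gives
$$a\in H_3,\ b\in P,\ b_1\le a_1,\ b_2<a_2\quad\Longrightarrow\quad b_1=a_1\text{ and }a\in F_1.\tag{7}$$
Indeed, a normal at $a$ with $\lambda_3=0$ must also have $\lambda_2=0$. Write $\Delta=z'-z$. Applying (7) with $b=z$ and $a\in H_3\cap B(z',2T)$, and then exchanging $z$ and $z'$, we obtain
$$z,z'\in A_3\quad\Longrightarrow\quad\Delta_1,\Delta_2\text{ are neither both}>2T\text{ nor both}<-2T.\tag{8}$$
Both statements also hold with the coordinates permuted.

*Set (i).* Take $\ell=z_2-z_3$. For $z,z'\in E_1$ we have $|\Delta_1|\le2T$. If $\Delta_2,\Delta_3>2T$, a point of $F_1\cap B(z,2T)$ would dominate $z'$. Symmetrically, they are not both below $-2T$. Within a slab, therefore, all $|\Delta_i|\le2T+1$.

*Set (ii).* Take $\ell=z_1-z_2-z_3$. Suppose that two points of the set have $\Delta_2>4T$ and $\Delta_3<-4T$. Choose $a\in H_3\cap B(z',2T)$ and $b\in H_2\cap B(z,2T)$, so that $b_2<a_2$ and $a_3<b_3$. If $b_1\le a_1$, then (7) gives $a\in F_1$. Otherwise, (7) with coordinates 2 and 3 exchanged gives $b\in F_1$. Both conclusions contradict $z,z'\notin E_1$.

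Together with (8) for $A_3$ and $A_2$, this shows that the three numbers $\Delta_1,-\Delta_2,-\Delta_3$ cannot include one above $4T$ and another below $-4T$. Within a slab their sum lies in $[-1,1]$, so all $|\Delta_i|\le8T+1$.

*Set (iii).* Take $\ell=z_1-z_2$. By (8), the pairs $(z_1,z_2)$ arising in one slab lie in a square of side $2T+1$. Enlarge this square by $T$ on each side, and divide it into $K$ closed squares $Q$ of side at most $\gamma/3$. Among the points $y\in Y_N$ with $(y_1,y_2)\in Q$, if there are any, choose $y^{Q-}$ with least and $y^{Q+}$ with greatest third coordinate.

Let $z$ lie in set (iii) and in the slab. As $z$ is not straight, there are $y\in Y_N\cap B(z,T)$ and $|t|\le3$ with $d(y+te^3,Y_N)>\gamma$. Let $Q$ contain $(y_1,y_2)$, and suppose that $y_3^{Q-}<y_3+t<y_3^{Q+}$. Consider
$$w(s)=(y^{Q+}_1+s,\ y^{Q+}_2+s,\ y_3+t).$$
We have $w(0)\notin P$, because $y^{Q+}$ is non-dominated. We have $w(\gamma/3)\in P$, because $w(\gamma/3)\ge y^{Q-}$. So $w=w(s)\in\partial P$ for some $0<s\le\gamma/3$, and $\|w-(y+te^3)\|<\gamma$.

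Since $w\in B(z,2T)$, it lies in neither $H_1$ nor $H_2$. By (7) with $b=y^{Q+}$, it does not lie in $H_3$. Hence $w\in Y_N$, contradicting the choice of $y$ and $t$.

Thus $y_3$ is within 3 of $y_3^{Q-}$ or $y_3^{Q+}$, and $z_3$ is within $T+3$ of one of $K$ values. Since $(z_1,z_2)$ lies in a square of side $2T+1$, the proof is complete. □

**Corollary 5.5.** *Problems (U) and (C) can be solved with $2^K|S|^{O(1)}$ operations.*

*Proof.* Let $G$ be the graph on $S\setminus W$ that joins points at distance at most 2. Let $W=W_j$. Removing the slabs $\{x:\lfloor x_i/2\rfloor\equiv j\pmod m\}$ from $\mathbb R^p$ leaves boxes of side less than $2m$. Every marked vertex of $G$ lies in a box, and no edge joins two different boxes.

A component with only marked vertices therefore lies in one box and has at most $K$ vertices. In any other component, follow a path from a given vertex to the first unmarked vertex on it. All earlier vertices lie in one box, so the given vertex is within distance $2m\sqrt p+2$ of a non-straight point. By Theorem 5.2 and (3), every subgraph of $G$ of radius at most $r$, for $r\ge1$, has at most $Kr$ vertices.

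Campbell et al. (2023, Theorem 1) prove that if every subgraph of radius at most $r$ has at most $cr$ vertices, for all positive integers $r$, then the treewidth is at most $49c^2+30c$. So $G$ has treewidth at most $K$.

Problem (U) is a maximum independent set problem in a subgraph of $G$. Problem (C) is a minimum dominating set problem in a subgraph of $G$, in which the vertices already covered by $W$ need not be dominated. Dynamic programming on a tree decomposition solves both within the stated bound (Cygan et al., 2015, Chapter 7). □

### 5.2. Recovering the Cost of the Cut

**Theorem 5.6.** *If $\delta_k\ge1$, then (U) succeeds. If $\epsilon_k\le1$, then (C) succeeds.*

*Proof.* Let $J\subseteq M$ be a maximal set with pairwise distances greater than $3T$. By (5), $|J|\ge|M|/K_0\ge|W|$. We deform an optimal representation so as to gain one point at each member of $J$.

Define $\psi(y)=\gamma\max\{0,T-d(y,J)\}$, with $\psi=0$ if $J$ is empty. This function is $\gamma$-Lipschitz and takes values in $[0,3]$. If $\psi(y)>0$, there is a unique $x\in J$ with $\|y-x\|<T$, and we say that $y$ *belongs to* $x$. In that case choose $u(y)\in\{v_x,-v_x\}$ with $u(y)^T(y-x)\ge0$. Otherwise put $u(y)=0$. Let
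$$\Phi^\pm(y)=y\pm\psi(y)u(y).$$
The map $\Phi^+$ opens a gap at each point of $J$. By (4), $d(\Phi^\pm(y),S)\le2\gamma$ for $y\in S$. We need three further properties.

(a) *For all $y,y'$ we have $\|\Phi^+(y)-\Phi^+(y')\|\ge(1-\gamma)\|y-y'\|$.*

If $u(y)=u(y')$, or if one of the two values of $\psi$ is zero, the displacements differ by at most $\gamma\|y-y'\|$. The same holds if the points belong to different members of $J$, since $\psi$ then vanishes somewhere between them. In the remaining case, $u(y')=-u(y)$ and $u(y)^T(y-y')\ge0$. Adding $(\psi(y)+\psi(y'))u(y)$ to $y-y'$ then cannot shorten it.

(b) *For all $y$ and all $x\in J$ we have $\|\Phi^+(y)-x\|\ge3-3\gamma$.*

Let $a=\|y-x\|$. If $a\ge T$, the distance is at least $T-3$. Otherwise $\gamma a+\psi(y)=3$, and
$$\|\Phi^+(y)-x\|^2\ge a^2+\psi(y)^2\ge9/(1+\gamma^2).$$

(c) *If $\|\Phi^+(y)-c\|\le2$, then $\|y-\Phi^-(c)\|\le\|\Phi^+(y)-c\|+5\gamma$.*

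Here $\|y-c\|\le5$. So $|\psi(y)-\psi(c)|\le5\gamma$, and the points do not belong to different members of $J$. The vectors being compared are $y-c+\psi(c)u(c)$ and $y-c+\psi(y)u(y)$. They differ by at most $5\gamma$ unless $u(c)=-u(y)\ne0$. In that case $u(y)^T(y-c)\ge0$, so
$$\|y-c-\psi(c)u(y)\|\le\|y-c+\psi(c)u(y)\|\le\|\Phi^+(y)-c\|+5\gamma.$$

*Uniformity.* Take $k$ points of $Y_N$ at pairwise distances at least 1. Round them to $S$, apply $\Phi^+$, and round to $S$ again. By (a), the resulting pairwise distances are at least $(1-\gamma)(1-2\gamma)-4\gamma\ge1-7\gamma$. By (b), all points of $J$ can be added without violating this bound. Deleting the points of $W$ leaves at least $k+|J|-|W|\ge k$ points.

*Coverage.* Rounding an optimal representation gives $R_0\subseteq S$ with $|R_0|\le k$ and coverage error at most $1+\gamma$. For each $y\in S$, choose $c(y)\in R_0$ with $\|\Phi^+(y)-c(y)\|\le1+3\gamma$.

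Each $x\in J$ has a point $c_x\in R_0$ within distance $1+\gamma$, and these points are distinct. By (b), $\|\Phi^+(y)-c_x\|\ge2-4\gamma>1+3\gamma$ for all $y$. So no $c_x$ occurs among the points $c(y)$, of which there are therefore at most $k-|J|$.

Apply $\Phi^-$ to the points $c(y)$ and round to $S$. By (c), the resulting set covers $S$ within distance $1+3\gamma+5\gamma+2\gamma=1+10\gamma$. Adding $W$ gives a feasible solution of (C) with at most $k$ points. □

### 5.3. Choosing the Trial Distance

*Proof of Theorem 2.3.* Let $D$ be the diameter of $Y_N$. We first compute $\hat D$ with $D\le\hat D\le2pD/\alpha$. In case (A), take the $\ell_1$-diameter of the listed vertices. In case (B), take $\hat D=2\|y^0-y^I\|_1/\alpha$ for any $y^0\in Y_N$. The upper bound holds because each $y_i^I$ is attained on $Y_N$. The lower bound holds because every $y\in Y_N$, with its weight $\lambda$, satisfies
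$$\alpha\|y-y^I\|_1\le\lambda^T(y-y^I)\le\lambda^T(y^0-y^I)\le\|y^0-y^I\|_1 .$$

We also have
$$D/(2k)\le\epsilon_k\le\delta_k\le D.$$
For the first inequality, project the connected set $Y_N$ onto the line through a diametral pair. For the second, note that farthest-point insertion produces $k$ points at pairwise distances at least $\epsilon_k$.

Run the method with $\rho_j=\hat D(1+\gamma)^{-j}$ for $j=0,1,\dots$.

For coverage, stop at the first failure $j$. Theorem 5.6 gives $j\ge1$ and $\epsilon_k>\rho_j$. The preceding solution has coverage error at most $(1+11\gamma)(1+\gamma)\epsilon_k\le(1+\zeta)\epsilon_k$.

For uniformity, stop at the first success $j$ and keep $k$ points. Then $\delta_k\le(1+\gamma)\rho_j$, so the uniformity level is at least $(1-7\gamma)\delta_k/(1+\gamma)\ge(1-\zeta)\delta_k$. If the coverage solution has fewer than $k$ points, complete it with points of this set.

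In both searches, every trial distance used is at least $\epsilon_k/2$. There are thus $O(\gamma^{-1}\log(k/\alpha))$ trials. In each trial, $k$ balls of radius $2\rho$ cover $Y_N$, so the sample needs at most $Kk$ probes. Lemma 4.1 and Corollary 5.5 give the running time. □

## 6. Hard Examples with Four Objectives

We first show that a fourth objective allows vertical segments to be placed freely on a square. We then encode a satisfiability problem in their positions.

### 6.1. Realising Terrains

A *terrain* is a set
$$Z=(\Omega\times\{0\})\cup\bigcup_j\big(\{u^j\}\times[0,h_j]\big)\subseteq\mathbb R^3,$$
where $\Omega\subseteq[0,N]^2$ is an axis-parallel square with integer corners, and there are finitely many $u^j\in\Omega$ and $h_j>0$. We call the square the *ground* and the segments *posts*.

**Lemma 6.1.** *Given a terrain with rational data and a rational $\eta\in(0,1]$, one can construct a four-objective MOLP, together with its non-dominated faces, such that $Y_N$ is within Hausdorff distance $\eta$ of a congruent copy of the terrain. The time is polynomial in $N$, $1/\eta$ and the input length.*

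*Proof.* We use the paraboloid lifting familiar from Voronoi diagrams (Edelsbrunner and Seidel, 1986). Divide $\Omega$ into cells of side $\tau=1/\lceil2/\eta\rceil$. Assign each post to a cell containing it. In each cell keep only a highest post, and move it to the centre.

The vectors
$$a^0=\tfrac13(1,2,2),\qquad a^1=\tfrac13(2,1,-2),\qquad a^2=\tfrac13(2,-2,1)$$
are orthonormal. With $\kappa=\eta/(10N^2)$, define
$$y(u,h)=\big(u_1a^1+u_2a^2+\kappa\|u\|^2a^0,\ h\big)\in\mathbb R^4.$$
Let $X$ be a standard simplex. The columns of $C$ are the points $y(g,0)$ for all cell corners $g$, and $y(u,h)$ for the tips $(u,h)$ of the retained posts. For a cell $Q$, let $Y_Q$ be the convex hull of its four or five columns. We claim that $Y_N=\bigcup_QY_Q$.

After scaling, every strictly positive weight has the form
$$\lambda=\big(a^0-2\kappa(c_1a^1+c_2a^2),\ \lambda_4\big)$$
with $c\in\mathbb R^2$ and $\lambda_4>0$. For this weight,
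$$\lambda^Ty(u,h)=\kappa\|u-c\|^2+\lambda_4h-\kappa\|c\|^2.$$
A tip can minimise this expression only if $c$ is strictly nearer to the centre of its cell than to all four corners. This forces $c$ into the interior of that cell. Any minimising corners are grid points nearest to $c$. Hence all minimising columns belong to one cell, and $Y_N\subseteq\bigcup_QY_Q$.

Conversely, let $c$ be the centre of $Q$. Put $\lambda_4=\kappa\tau^2/(2h)$ if $Q$ has a post of height $h$, and $\lambda_4=1$ otherwise. The weight is strictly positive, since $2\kappa\|c\|<0.3$, and its optimal face is $Y_Q$. This proves the claim.

Removing the $a^0$-component moves each point of $Y_N$ by at most $\eta/5$. The result is congruent to the ground together with one pyramid over each cell that has a post. That set is within Hausdorff distance $\sqrt2\tau$ of $Z$, and $\sqrt2\tau+\eta/5<\eta$. □

### 6.2. A Choice Problem on the Grid

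Both reductions start from the following problem of compatible representatives, in the sense of Knuth and Raghunathan (1992). Each vertex $c\in\{1,\dots,n\}^2$ has a nonempty set $\Sigma_c\subseteq\{-1,0,1\}^2$, with $\Sigma_c=\{0\}$ on the boundary. A choice of $s(c)\in\Sigma_c$ for every $c$ has a *conflict* if
$$s_j(c)=1\quad\text{and}\quad s_j(c+e^j)=-1$$
for some $c$ and $j\in\{1,2\}$. The instance is *solvable* if some choice has no conflict.

**Lemma 6.2.** *Deciding solvability is NP-hard.*

*Proof.* Say that $c$ *claims* the edge to $c+s_j(c)e^j$ whenever $s_j(c)\ne0$. A conflict is an edge claimed from both ends.

Planar satisfiability is NP-complete when each clause has two or three literals and each variable occurs three times, twice with one sign and once with the other (Dahlhaus et al., 1994). Draw the incidence graph on a grid of polynomial size, with edges as internally disjoint grid paths (Valiant, 1981). Refine the grid by a factor of three and leave a margin.

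We may assume that the two paths of equal sign leave each variable in perpendicular directions. For suppose that at a variable placed at the origin they leave westwards and eastwards, while the third leaves northwards. Then reroute the eastern path through the free points $(0,-1)$ and $(1,-1)$ to $(1,0)$.

Give each variable two options, one per truth value, each claiming the first edges of the paths of the literals made false. A clause, or an interior vertex of a path, must claim exactly one of its incident path edges. All other vertices have $\Sigma_c=\{0\}$.

A path has one more edge than interior vertices. Its interior vertices can therefore avoid conflicts if and only if at most one of its two ends claims an edge of it. So the instance is solvable exactly when some truth assignment gives every clause a true literal. □

Below, $\sigma>0$ is a sufficiently small rational constant. All constants in $O(\cdot)$ are independent of the instance, including $n$.

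### 6.3. The Uniformity Level

Let $\Omega=[0,n]^2$, divided into unit squares $Q_c$ with centres $m_c=c-(\frac12,\frac12)$. For each $c$ and each $s\in\Sigma_c$, place a post of height $1/\sqrt2$ at $m_c+\sigma s$. Call this terrain $Z$, and let $k=n^2+(n+1)^2$.

**Proposition 6.3.** *If the instance is solvable, then $\delta_k(Z)\ge1-\sigma$. Otherwise $\delta_k(Z)<1-1.5\sigma$.*

*Proof.* Given a conflict-free choice, select the tips of the chosen posts and all integer points of the ground. Two tips are at distance at least $1-\sigma$. The squared distance between a tip and an integer point is at least $(1/\sqrt2-\sqrt2\sigma)^2+1/2\ge(1-\sigma)^2$.

Conversely, let $R\subseteq Z$ have $k$ points at pairwise distances at least $1-1.5\sigma$. Call $Q_c$ *occupied* if one of its posts carries a point of $R$ of positive height. There is at most one such point per square. A ground point of $R$ in an occupied square is at distance at least $1/\sqrt2-O(\sigma)$ from its centre, and is therefore within $O(\sigma)$ of one of its corners.

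We show that all squares are occupied. Let $V$ be the set of unoccupied squares, $U$ their union, and $\Lambda$ the set of their corners. At most $(n+1)^2-|\Lambda|$ ground points of $R$ lie within $O(\sigma)$ of integer points outside $\Lambda$. The remaining ground points, say $n'$ in number, lie within $O(\sigma)$ of $U$.

The $\frac12$-neighbourhood of $U$ is contained in the unit squares centred at the points of $\Lambda$. Let $j_g$ be the number of squares of $V$ with corner $g$. If $j_g=1$, the neighbourhood has area $\frac34+\frac\pi{16}$ in the unit square centred at $g$. If $j_g\ge2$, it has area at most 1 there. In both cases the area is at most $\frac\pi4(1+0.21j_g)$, and $\sum_gj_g=4|V|$. Enlarging the radius of the neighbourhood by $O(\sigma)$ adds area $O(\sigma)|V|$.

The discs of radius $\frac12-\sigma$ around the $n'$ points are disjoint, so
$$n'\pi(\tfrac12-\sigma)^2\le\tfrac\pi4\big(|\Lambda|+0.84|V|\big)+O(\sigma)|V|.$$
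Since $|\Lambda|\le4|V|$, this gives $n'\le|\Lambda|+0.9|V|$ for small $\sigma$. Hence
$$k\le(n^2-|V|)+\big((n+1)^2-|\Lambda|\big)+n'\le k-0.1|V|,$$
and $V$ is empty.

By counting, every integer point of $\Omega$ now has a ground point of $R$ within $O(\sigma)$. This forces the point of $R$ above each square to have height $1/\sqrt2-O(\sigma)$. The posts carrying these points define a choice $s(c)$. A conflict would give two points at squared distance at most $(1-2\sigma)^2+O(\sigma^2)<(1-1.5\sigma)^2$. So the instance is solvable. □

### 6.4. The Coverage Error

Now let $\Omega=[2,2n]^2$. At each *main site* $2c$, place posts of height 2 at the points $2c-\sigma s$, $s\in\Sigma_c$. The *auxiliary sites* are the points of $\Omega$ with two odd integer coordinates. Each carries one post of height $2+2\sigma$. Call this terrain $Z'$, and let $k=n^2+(n-1)^2$ be the number of sites.

**Proposition 6.4.** *If the instance is solvable, then $\epsilon_k(Z')\le\frac54+0.35\sigma$. Otherwise $\epsilon_k(Z')>\frac54+0.4\sigma$.*

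*Proof.* A ball of radius $r$ centred at height $h-r$ meets the ground plane in a disc of radius $g(r,h)=\sqrt{h(2r-h)}$. For $r=\frac54+\theta\sigma$ with $0\le\theta\le1$,
$$g(r,2)=1+2\theta\sigma+O(\sigma^2),\qquad g(r,2+2\sigma)=1+(2\theta-1.5)\sigma+O(\sigma^2).\tag{9}$$

Suppose that $k$ points cover $Z'$ within $r=\frac54+0.4\sigma$. Sites are at least $\sqrt2$ apart, so a tip of height $h$ can be covered only from a post of its own site, at height at least $h-r>0$. There is thus exactly one selected point per site, and the points at main sites define a choice $s(c)$.

Suppose that this choice has a conflict between $c$ and $c+e^j$. The ground point $2c+e^j$ is then at horizontal distance at least $1+\sigma$ from all selected points at main sites, and at least 1 from those at auxiliary sites. By (9), these points cover the ground only within $1+0.8\sigma+O(\sigma^2)$ and $1-0.7\sigma+O(\sigma^2)$, respectively. This is a contradiction, so the instance is solvable.

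Conversely, take a conflict-free choice and put $r=\frac54+0.3\sigma$. Select the point at height $h-r$ on each chosen post and each auxiliary post, where $h$ is the height of the post. All posts are then covered within $r+O(\sigma^2)$. By (9), the balls of radius $r$ cut the ground in *main discs* of radius $1+0.6\sigma+O(\sigma^2)$ and *auxiliary discs* of radius at least $1-\sigma$. It remains to show that these discs cover $\Omega$.

Every point of $\Omega$ lies in a triangle formed by two adjacent main sites and an auxiliary site. Choose coordinates in which these are $(-1,0)$, $(1,0)$ and $(0,1)$, and the point is $(a,b)$ with $a\ge0$ and $0\le b\le1-a$.

If the point is outside the auxiliary disc, then $a^2+(1-b)^2>1-2\sigma$, so $b\le b(2-b)<a^2+2\sigma$. Its squared distance from $(1,0)$ is therefore
$$(1-a)^2+b^2\le(1-a)+(a^2+2\sigma)(1-a)\le1-\tfrac34a+2\sigma .$$

If $a\ge7\sigma$, this is at most $(1-\sqrt2\sigma)^2$. The point then lies in the main disc of the site $(1,0)$, whose centre is displaced by at most $\sqrt2\sigma$.

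If $a<7\sigma$, then $b=O(\sigma)$. As there is no conflict, the first coordinates of the two main centres differ by at most $2+\sigma$, and $a$ lies between them. One centre is thus within $1+0.5\sigma+O(\sigma^2)$ of the point, and its disc covers the point. □

*Proof of Theorem 2.4.* Fix $\sigma$ so that Propositions 6.3 and 6.4 hold, and put $\eta=\sigma/1000$. Replace the height $1/\sqrt2$ by a rational number within $\eta$ of it, and apply Lemma 6.1 to each terrain. In polynomial time we obtain four-objective MOLPs with explicit non-dominated sets, within Hausdorff distance $2\eta$ of congruent copies of $Z$ and $Z'$.

Moving a representation to nearest points of the other set shows that $\delta_k$ and $\epsilon_k$ change by at most $4\eta$. The gaps in the two propositions are $0.5\sigma$ and $0.05\sigma$, and both exceed $8\eta$. A constant relative gap therefore remains, and Lemma 6.2 gives the result for $p=4$, with $k=O(n^2)$. For $p>4$, add zero objectives. □

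The weights in the proof of Lemma 6.1 show that these instances are $\alpha$-proper with $1/\alpha=O(n^2)$. Hence, for $p\ge4$, the running time in Theorem 2.3 cannot be made polynomial in $1/\alpha$ unless P = NP.

## 7. Conclusion and Future Work

For explicitly given non-dominated sets of MOLPs, the best coverage error and the best uniformity level of $k$ points can each be approximated arbitrarily well in polynomial time when $p\le3$. Unless P = NP, neither can when $p\ge4$. A known constant bound on trade-offs restores the approximation schemes for every fixed $p$ and removes the need to know the faces.

These are complexity results. The dependence of our method on the accuracy is too large for direct use, and we have not optimised the constant $\zeta_0$. It would be useful to find a practical selection rule that exploits Theorem 5.2, and to determine the best ratio for four objectives. We also leave open whether the exact problems are NP-hard for explicit inputs with three objectives. Finally, our schemes optimise one measure at a time. The complexity of meeting prescribed values of cardinality, coverage error and uniformity level simultaneously, for three objectives, is not settled here.
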